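# Compressibility without a Trade-Off: Arbitrarily Small Heavy-Tailed Noise Trains ReLU Networks to Prunable Global Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting heavy-tailed noise into stochastic gradient descent (SGD) is known to make the weight matrix of a wide network compressible. That guarantee concerns bounded units and the Frobenius norm. It does not show that pruning preserves the predictor or that training succeeds, and the noise is thought to buy compression at the cost of accuracy. We prove that this trade-off disappears in the long run for one-hidden-layer ReLU networks trained in both layers with weight decay. From any initialization, SGD with truncated isotropic $\alpha$-stable noise of level $\sigma$ gets within $O(\sigma^\alpha)$ of the global optimum. Keeping only the $k$ largest neurons, without retraining, then changes the predictor by an amount of exact order $k^{1-2/\alpha}$, up to $O(\sigma^\alpha)$. The constants do not depend on the width, the training time, or $\sigma$. We assume one nondegeneracy condition, which holds for all inputs and almost all regression labels with a nonzero optimal network. The corresponding statement for Gaussian noise is false. The proof shows that stable noise acts on a wide network by creating neurons, and that these new neurons both force global convergence and gradually replace the old ones.

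## 1 Introduction

Trained neural networks can often be pruned heavily. This lowers the cost of using them, and it leads to generalization bounds (Arora et al., 2018). Accurate small subnetworks are observed in practice (Frankle and Carbin, 2019) and are known to exist (Malach et al., 2020). It is harder to prove that a simple training algorithm produces one, in a form that magnitude pruning can extract.

Heavy tails offer a route. Barsbey et al. (2021) proved compressibility under the hypothesis that trained weights are heavy-tailed and asymptotically independent. Lee et al. (2023) obtained pruning guarantees for random networks with dependent weights. Wan et al. (2023) then removed the distributional hypothesis by adding $\alpha$-stable noise to the iterates. For one hidden layer of bounded smooth units with fixed output weights, they showed that any fixed fraction $\kappa$ of the columns captures almost all of the Frobenius norm at large width.

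Their theorem leaves the main purpose of the method open. Bounded units are averaged with equal weights, so the retained units contribute only $O(\kappa)$ to the output, and a small Frobenius error says nothing about the pruned predictor. Their optimization bound controls a gradient norm rather than the loss, and it worsens with the noise level, which they interpret as a trade-off. The ReLU networks of their experiments are not covered.

In this paper, we prove that the method yields networks that are both nearly optimal and prunable. We consider ReLU networks with both layers trained by minibatch SGD, with two changes to the algorithm: we use weight decay, and we redraw the rare noise vectors whose norm is comparable to that of the whole weight matrix. If $\Theta^{(k)}$ keeps the $k$ largest neurons of the trained network $\Theta$, and $J$ is the training objective, then with high probability

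$$
\|f_\Theta-f_{\Theta^{(k)}}\|_\infty\le C\big(k^{1-2/\alpha}+\sigma^\alpha\big),\qquad J(\Theta^{(k)})-\min J\le C\big(k^{2-4/\alpha}+\sigma^\alpha\big).
$$

The first rate is sharp. Since $C$ depends on neither the width nor $\sigma$, the noise can be made arbitrarily small without losing compressibility. The price is a longer run, a larger width and a smaller step size, all polynomial in $1/\sigma$. The redrawing can also be replaced by a stopping rule.

The noise level cancels for a simple reason. In a wide network, a jump of the noise almost always hits a negligible neuron, so it effectively creates a new one. Near the optimum, the loss fixes the total squared norm of the network, so new neurons make the old ones shrink. Creation and shrinkage both occur at a rate proportional to $\sigma^\alpha$, and their balance does not depend on $\sigma$.

Making this rigorous takes three technical steps. We first compare SGD with a gradient flow in which neurons are born at random. We next prove global convergence, uniformly in the width and without smoothing the ReLU. Finally, we construct a Lyapunov function which shows that every existing neuron shrinks. This last step is delicate, because the noise also perturbs the growth rates of individual neurons, and the obvious bound on that perturbation has the same order as the shrinkage.

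Several related results should be distinguished from ours. The noiseless mean-field theorems of Chizat and Bach (2018) and Petit et al. (2026) identify the limit as optimal provided that the flow converges. Chizat (2022) obtains rates for smooth nondegenerate problems. Rotskoff et al. (2019) and De Castro et al. (2026) add explicit birth and death steps, and Caron et al. (2023) build unequal neuron scales into the architecture. For noisy SGD with Gaussian noise, Shevchenko et al. (2022) and Liang et al. (2026) show that truncated ReLU networks approach predictors with finitely many kinks as the noise vanishes. There, neurons align along a few directions, which permits merging them. Alignment does not permit magnitude pruning, because a direction may be shared evenly by many neurons. To our knowledge, the result below is the first to give global optimality together with a sharp pruning rate for the predictor under additive noise injection.

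## 2 Preliminaries and Technical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_\infty=\sup_{\|x\|\le1}|f(x)|$. We set $\langle w,x\rangle_+=\max(\langle w,x\rangle,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the learning problem, on $\alpha$, and on their subscripts. We write $X\asymp Y$ if $cY\le X\le CY$.

**Alpha-stable vectors.** Fix $\alpha\in(0,2)$. We use the isotropic stable vector $X\in\mathbb R^{d+1}$ with characteristic function $\exp(-\|\cdot\|^\alpha)$, which is the Type-III noise of Wan et al. (2023). Its density satisfies (Blumenthal and Getoor, 1960)

$$
p_\alpha(x)\asymp(1+\|x\|)^{-(d+1)-\alpha}.\tag{1}
$$

**Magnitude pruning.** A neuron is a pair $\theta=(a,w)\in\mathbb R\times\mathbb R^d$, and its *mass* is $m(\theta)=\|\theta\|^2/2$. A network $\Theta=(\theta^i)_{i\le n}$ computes $f_\Theta(x)=\sum_i a^i\langle w^i,x\rangle_+$. Biases are included by appending a constant to $x$. The pruned network $\Theta^{(k)}$ keeps the $k$ neurons of largest norm and sets the others to zero. Since $|a|\|w\|\le m(\theta)$,

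$$
\|f_\Theta-f_{\Theta^{(k)}}\|_\infty\le T_k(\Theta):=\tfrac12\|\Theta-\Theta^{(k)}\|_F^2.\tag{2}
$$

## 3 Problem Setting and the Main Result

Let $x_1,\dots,x_N\in\mathbb R^d$ be arbitrary inputs, and put $h(\theta)=(a\langle w,x_j\rangle_+)_{j\le N}$. The objective is

$$
J(\Theta)=R(F(\Theta))+M(\Theta),\qquad F(\Theta)=\sum_i h(\theta^i),\qquad M(\Theta)=\sum_i m(\theta^i).\tag{3}
$$

Here $R$ is the empirical risk divided by the weight decay coefficient, which may be any positive number. With $G=G(\Theta)=-\nabla R(F(\Theta))$, the negative gradient of $J$ at a neuron $\theta$ is

$$
b_G(\theta)=-\theta+\Big(\sum_jG_j\langle w,x_j\rangle_+,\ \ a\sum_jG_j\mathbf 1\{\langle w,x_j\rangle>0\}\,x_j\Big).\tag{4}
$$

We study the recursion

$$
\theta^i_{t+1}=\theta^i_t+\eta\,b_{\hat G_t}(\theta^i_t)+\xi^i_t,\tag{5}
$$

where $\hat G_t$ is a minibatch estimate of $G(\Theta_t)$. The $\xi^i_t$ are independent copies of $\sigma(\eta/n)^{1/\alpha}X$ conditioned to have norm at most $r\le1$. In the variables $\sqrt n\,\theta^i$, this is the mean-field recursion of Wan et al. (2023) for the objective $J$, with noise level $\sigma n^{1/2-1/\alpha}$ and truncation at $r\sqrt n$.

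**Assumption 1.** The risk $R:\mathbb R^N\to[0,\infty)$ is $C^2$, with bounded gradient and positive definite Hessian. The estimate $\hat G_t$ is a function of $\Theta_t$ and of fresh randomness independent of the injected noise. It is unbiased and bounded by a constant.

This covers the logistic, log-cosh and pseudo-Huber losses, with any batch size.

Let $J^*$ be the infimum of $J$ over all networks of all widths. The attainable pairs $(F,M)$ form a convex cone, and by Carathéodory's theorem each is attained with $N+1$ neurons. Hence $J^*$ is attained, and all minimizers have the same output $F^*$. Define

$$
g=-\nabla R(F^*),\qquad V(\theta)=m(\theta)-\langle g,h(\theta)\rangle .
$$

Adding a small neuron to a minimizer shows that $V\ge0$. Rescaling one of its neurons shows that $V$ vanishes there. Consequently $J^*=R(F^*)+\langle g,F^*\rangle$, and

$$
J(\Theta)-J^*=\big[R(F)-R(F^*)+\langle g,F-F^*\rangle\big]+D(\Theta),\qquad D(\Theta)=\sum_iV(\theta^i).\tag{6}
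$$

The set of optimal directions $U=\{u:V(u)=0,\ m(u)=1\}$ is finite (Lemma C.1; see also de Dios and Bruna, 2020).

**Assumption 2.** The set $U$ is nonempty, and $F^*=\sum_{u\in U}m^*_uh(u)$ for some coefficients $m_u^*>0$.

This is strict complementarity. It allows many minimizers, and it allows optimal neurons to sit on kinks of the ReLU. Proposition B.1 shows that, for all inputs and almost all regression labels, it holds unless the zero network is optimal.

**Theorem 3.1.** *Under Assumptions 1 and 2 there is $r_0>0$ such that, for every $r\in(0,r_0]$ and $\gamma\in(0,1)$, there are $C,\sigma_0>0$ with the following property. Let $0<\sigma\le\sigma_0$, $n\ge\sigma^{-C}$ and $\eta\le\sigma^C$. Let $\Theta_0$ be arbitrary, let*

$$
\eta t_0\ge C\big(\sigma^{-\alpha}\log(1/\sigma)+\log(1+\|\Theta_0\|_F)\big),
$$

*and let $t$ be uniform on $\{t_0,\dots,2t_0-1\}$. Then for each $k\ge1$, with probability at least $1-\gamma$:*

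1. $J(\Theta_t)-J^*\le C\sigma^\alpha$;
2. $C^{-1}k^{1-2/\alpha}-C\sigma^\alpha\le\|f_{\Theta_t}-f_{\Theta_t^{(k)}}\|_\infty\le T_k(\Theta_t)\le C(k^{1-2/\alpha}+\sigma^\alpha)$;
3. $J(\Theta_t^{(k)})-J^*\le C(k^{2-4/\alpha}+\sigma^\alpha)$.

*The upper bound in part 2 also holds at every fixed iteration $t\ge t_0$.*

Thus $O(\epsilon^{-\alpha/(2-\alpha)})$ neurons preserve the predictor to any accuracy $\epsilon\ge\sigma^\alpha$, up to a constant factor, on test inputs as well as training inputs. Neither this number nor the step size depends on the width. The initialization may be a dense global minimizer, in which case the noise turns it into a prunable network with nearly the same loss.

The next corollary dispenses with the truncation. Its stopping rule looks only at the noise.

**Corollary 3.2.** *In the setting of Theorem 3.1, run (5) with untruncated noise from $\|\Theta_0\|_F\le1/\sigma$, and let $t_0=\lceil2C\sigma^{-\alpha}\log(1/\sigma)/\eta\rceil$. Let $t_*$ begin the first block of $2t_0$ consecutive iterations in which no draw has norm above $r$. There is $C'$ such that, for sufficiently small $\sigma$ and with probability at least $1-2\gamma$, we have $\eta t_*\le\sigma^{-C'}$ and parts 1–3 hold for $\Theta_{t_*+t}$.*

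## 4 Proof Strategy and Intermediate Results

We call $\eta t$ the *time* of iteration $t$. The phrase "for small $\sigma$" means that $\sigma$ is below a threshold and that $\eta,1/n\le\sigma^C$. Both the threshold and this $C$ may depend on all previously fixed quantities, including $r$.

Put $\varepsilon=\sigma^\alpha r^{2-\alpha}$ and $\nu=(n/\eta)\operatorname{Law}(\xi^i_t)$. By (1), for small $\sigma$,

$$
\begin{aligned}
\nu(\|\xi\|\ge\tau)&\le C\sigma^\alpha\tau^{-\alpha}&&\text{for all }\tau>0,\\
\nu(\|\xi\|\ge\tau)&\ge c\,\sigma^\alpha\tau^{-\alpha}&&\text{for }\sigma(\eta/n)^{1/\alpha}\le\tau\le r/2 .
\end{aligned}\tag{7}
$$

In particular $\int m\,d\nu\asymp\varepsilon$, so $\varepsilon$ is the rate at which the noise injects mass.

A *functional* is a symmetric function of a finite family of neurons that is unchanged by appending a zero neuron. A dot denotes the derivative along (4). Thus $\dot\ell(\theta)=\langle\nabla\ell(\theta),b_G(\theta)\rangle$ for a function of one neuron, and $\dot\Phi=\sum_i\langle\nabla_i\Phi,b_{G(\Theta)}(\theta^i)\rangle$ for a functional. Writing $\Theta\cup\xi$ for the network with the extra neuron $\xi$, define

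$$
\mathcal A\Phi(\Theta)=\dot\Phi(\Theta)+\int\big[\Phi(\Theta\cup\xi)-\Phi(\Theta)\big]\,\nu(d\xi).\tag{8}
$$

This is the generator of gradient flow with random births.

Fix a level $M_1$. A functional is *$L$-regular* if it vanishes when $M\ge M_1$, has a Lipschitz gradient, and satisfies

$$
|\Phi|\le L,\qquad\|\nabla_i\Phi\|\le L\|\theta^i\|,\qquad\|\nabla_i\nabla_j\Phi\|\le L\big(\mathbf 1_{i=j}+\|\theta^i\|\|\theta^j\|\big),\tag{9}
$$

the last bound being required wherever no neuron is zero.

**Theorem 4.1.** *Under Assumption 1 and for small $\sigma$, every $L$-regular $\Phi$ satisfies*

$$
\big|\mathbb E[\Phi(\Theta_{t+1})\mid\Theta_t]-\Phi(\Theta_t)-\eta\mathcal A\Phi(\Theta_t)\big|\le C_{M_1}L\eta\,(1+M(\Theta_t))\big(\sqrt\eta+n^{-(2-\alpha)/4}\big).
$$

This estimate takes the place of propagation of chaos, which is unavailable because individual neurons remain macroscopic. We use it next to show that births drive the network out of every suboptimal stationary state.

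**Theorem 4.2.** *Under Assumption 1, for every $\rho>0$ and integer $p\ge1$ there is $r_1>0$ such that, for $r\le r_1$ and small $\sigma$,*

$$
\mathbb P\big(J(\Theta_t)>J^*+\rho\big)\le\varepsilon^p\qquad\text{whenever }\eta t\ge\log^3(1/\varepsilon)+\log(1+M(\Theta_0)).
$$

Theorem 4.2 requires nothing of the data. It lets us work on the set $\mathcal G=\{J\le J^*+\rho\}$. There, a neuron near an optimal direction has growth rate close to zero, because the gradient of the risk cancels the weight decay. The next result shows that the births make this rate negative, once the mass is suitably normalized.

**Theorem 4.3.** *Under Assumptions 1 and 2 there are $\rho\in(0,1]$, constants $r_2,c_1>0$, and functions $\bar\ell_u\ge0$ of one neuron with $\max_{u\in U}\bar\ell_u=m$, such that the following holds. For $r\le r_2$ and small $\sigma$, there are functionals $Z_u$ satisfying $Z_u\ge c_1$ on $\mathcal G$ and*

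$$
Z_u\,\dot{\bar\ell}_u(\theta)+\bar\ell_u(\theta)\,\mathcal AZ_u\le-c_1\varepsilon\,\bar\ell_u(\theta)Z_u\qquad\text{for all }\Theta\in\mathcal G\text{ and all }\theta.\tag{10}
$$

Neurons of mass above $s$ are born at a rate of order $\sigma^\alpha s^{-\alpha/2}$, and by (10) they fade in a time of order $\sigma^{-\alpha}$. About $s^{-\alpha/2}$ of them are therefore present at once. This gives the rate in Theorem 3.1.

**Additional theoretical results.** Appendix A shows that Gaussian noise injecting mass at the same rate can fail completely, even with one data point. Appendix B proves that Assumption 2 is generic.

## 5 Conclusion

For one-hidden-layer ReLU networks with weight decay, arbitrarily small heavy-tailed noise gives global optimization and a predictor that survives pruning to a width-independent size. The tail index determines the pruning rate. The noise level determines the remaining optimization error and the time needed.

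The result has four limitations. (i) The constants and polynomial exponents depend on the dataset, and we claim no polynomial dependence on $N$ or $d$. (ii) We treat one hidden layer with a scalar output. (iii) The proof uses isotropic noise, so it does not cover the Type-I and Type-II noises of Wan et al. (2023). (iv) Without truncation, we control the iterate chosen in Corollary 3.2, rather than a typical iterate.

# Appendix

Appendix A treats Gaussian noise, and Appendix B treats Assumption 2. Appendix C contains the technical lemmas. Appendix D proves the results of Sections 3 and 4.

## A Failure of Pruning in the Brownian Case

The diffusion $d\Theta=-\nabla J\,d\tau+\sqrt{2\varepsilon/n}\,d\mathrm B$ also injects mass at a rate of order $\varepsilon$. Its invariant law is proportional to $e^{-nJ/\varepsilon}$.

**Proposition A.1.** *Let $N=d=1$ and $x_1=1$. Let $R$ satisfy Assumption 1 and $|R'(0)|>1$, so that Assumption 2 holds. For every fixed $\varepsilon>0$, under the invariant law, $\max_im(\theta^i)=O(\log n/n)$ in probability. Hence, if $k=o(n/\log n)$, then $\|f_{\Theta^{(k)}}\|_\infty\to0$ and $J(\Theta^{(k)})\to R(0)>J^*$ in probability.*

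*Proof.* For $|\beta|<1$, let $\pi_\beta\propto e^{-m+\beta h}$. This law has Gaussian tails, and its normalizing constant is proportional to $1+(1-\beta^2)^{-1/2}$. So $F_\beta=\varepsilon\int h\,d\pi_\beta$ tends to $\pm\infty$ as $\beta\to\pm1$. Since $R$ is convex and nonnegative, $R'(-\infty)\le0\le R'(+\infty)$. Therefore some $\beta$ solves $\beta=-R'(F_\beta)$.

For this $\beta$, the law of $(\sqrt{n/\varepsilon}\,\theta^i)_i$ has density proportional to

$$
\exp\big(-(n/\varepsilon)[R(F)-R(F_\beta)-R'(F_\beta)(F-F_\beta)]\big)\le1
$$

with respect to $\pi_\beta^{\otimes n}$. Under the product law, $|F-F_\beta|\le C_\varepsilon/\sqrt n$ with probability at least $1/2$. The normalized density is thus bounded uniformly in $n$. A union bound under the product law finishes the proof. ∎

## B Genericity of Assumption 2

**Proposition B.1.** *Fix any inputs and any $R$ satisfying Assumption 1. For Lebesgue-almost every $y\in\mathbb R^N$, the problem with risk $R(\cdot-y)$ either has $F^*=0$ or satisfies Assumption 2.*

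*Proof.* We use the following theorem of Drusvyatskiy and Lewis (2011). If $Q$ is a proper convex function on $\mathbb R^N$, then for almost every $y$, any $g$ with $y\in\partial Q(g)$ has $y$ in the relative interior of $\partial Q(g)$.

Let $K$ be the polar of the compact set $\operatorname{conv}\{h(\theta):m(\theta)\le1\}$. Set $Q(g')=R^*(-g')$ on $K$ and $Q=+\infty$ elsewhere, where $R^*$ is the convex conjugate. For the shifted problem, $g=-\nabla R(F^*-y)$ lies in $K$. The normal cone of $K$ at $g$ is $\operatorname{cone}\{h(u):u\in U\}$, and it contains $F^*$. Since $\nabla R$ is a diffeomorphism onto an open set,

$$
\partial Q(g)=y-F^*+\operatorname{cone}\{h(u):u\in U\}\ni y .
$$

So for almost every $y$, the output $F^*$ lies in the relative interior of this finitely generated cone. If $U$ is empty, then $F^*=0$. Otherwise $F^*$ is a combination of all the generators with positive coefficients. ∎

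## C Technical Lemmas

A *test function* is a nonnegative function of one neuron that is positively 2-homogeneous and smooth away from the origin. We call it *substantial* if $\ell\le m$ everywhere and $\ell\ge m/2$ on some nonempty open cone.

### C.1 A single neuron

**Lemma C.1.**

*(a) Suppose that $\langle G^\circ,h(\theta)\rangle>m(\theta)$ for some $\theta$. Then there are a substantial test function $\ell^\circ$ and $c>0$ with $\dot\ell^\circ\ge c\ell^\circ$ for all $G$ near $G^\circ$.*

*(b) The set $U$ is finite. Suppose that it is nonempty, and write $e=G-g$ and $\kappa_u=\langle e,h(u)\rangle$. There are substantial test functions $\ell_u,\bar\ell_u$ with $\max_u\bar\ell_u=m$ such that, for small $\|e\|$,*

$$
0\le\dot\ell_u-2\kappa_u\ell_u\le CV,\tag{11}
$$

$$
\dot{\bar\ell}_u\le(2\kappa_u+C_0\|e\|^2)\,\bar\ell_u,\tag{12}
$$

$$
\Big\|h-\sum_u\ell_uh(u)\Big\|\le C\sqrt{mV}.\tag{13}
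$$

*(c) For each small $\delta>0$ there is a test function $P_\delta\le2\delta m$ such that, for $\|e\|\le c_\delta$,*

$$
\dot P_\delta\le2\Big\langle e,\,h-\sum_u\ell_uh(u)\Big\rangle+C_\delta\|e\|V.\tag{14}
$$

*Proof.* **Local coordinates.** Let $u$ maximize $\langle G^\circ,h\rangle$ over $\{\pm1\}\times S^{d-1}$, with maximum $\varphi^\circ\ge1$. This covers (a), where $\varphi^\circ>1$. It also covers each $u\in U$, with $G^\circ=g$ and $\varphi^\circ=1$.

By the symmetry $(a,G)\mapsto(-a,-G)$, we may take $u=(1,\bar w)$. Write $w=w_\parallel\bar w+w_\perp$ with $w_\perp\perp\bar w$. In a narrow cone around $u$,

$$
h(\theta)=aw_\parallel h(u)+a\tilde h(w_\perp).
$$

Here $\tilde h_j(w_\perp)$ equals $\langle w_\perp,x_j\rangle$, $\langle w_\perp,x_j\rangle_+$ or $0$ when $\langle\bar w,x_j\rangle$ is positive, zero or negative, respectively. First-order maximality of $u$ gives $\langle G^\circ,\tilde h\rangle\le0$.

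Let $\Delta=(a^2-\|w\|^2)/2$ be the imbalance of the neuron (Du et al., 2018), and let $\varphi=\langle G,h(u)\rangle$. From (4), at every point of the cone including the kinks,

$$
\dot m=-2m+2\varphi aw_\parallel+2a\langle G,\tilde h\rangle,\qquad\dot\Delta=-2\Delta,\qquad(\|w_\perp\|^2)^{\boldsymbol\cdot}=-2\|w_\perp\|^2+2a\langle G,\tilde h\rangle .
$$

Put $P=\|w_\perp\|^2+\Delta^2/m$ and $z=P/m$. We have $2\Delta=(a-w_\parallel)(a+w_\parallel)-\|w_\perp\|^2$, and $(a+w_\parallel)/\sqrt m$ is close to $2$. So in a narrow enough cone,

$$
(a-w_\parallel)^2\le2\Delta^2/m+\|w_\perp\|^2/2,\qquad P\asymp(a-w_\parallel)^2+\|w_\perp\|^2=2(m-aw_\parallel).
$$

Thus $z$ is comparable to the squared angle between $\theta$ and $u$. Moreover, $h-mh(u)=a\tilde h+O(P)=O(\sqrt{mP})$, and hence $\dot m/m=2(\varphi-1)+O(\sqrt z)$.

Restrict the cone to $z\le z_0$ for a small $z_0\le1/2$, and take $G$ near $G^\circ$. Then $\dot m/m\ge-1$, so $(\Delta^2/m)^{\boldsymbol\cdot}\le-3\Delta^2/m$. This gives

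$$
\dot P\le-2P+2a\langle G-G^\circ,\tilde h\rangle,\qquad\dot z\le-z+C\|G-G^\circ\|\sqrt z.\tag{15}
$$

Let $\chi_u$ be a smooth nonincreasing function of $z$, equal to $1$ for $z\le z_0/2$ and to $0$ for $z\ge z_0$. Extend it by zero outside the cone. By (15), $\dot\chi_u\ge0$ for $G$ near $G^\circ$.

**Part (a).** Take $\ell^\circ=m\chi_u$. Since $\varphi^\circ>1$, we have $\dot m\ge cm$ on the cone when $z_0$ is small.

**Part (b).** Near $u\in U$ we have $V=m-aw_\parallel-a\langle g,\tilde h\rangle\ge cP$. Each point of the compact set $U$ is therefore isolated, and $U$ is finite. Choose the cones disjoint. By compactness, $V\ge cm$ outside the inner cones $\{z<z_0/2\}$. Define

$$
\ell_u=(m-P)\chi_u,\qquad\bar\ell_u=m\Big(1-\sum_{u'\ne u}\chi_{u'}\Big).
$$

With $\varphi=1+\kappa_u$, the three derivatives above give the exact identity

$$
(m-P)^{\boldsymbol\cdot}-2\kappa_u(m-P)=\varphi\big(\|w_\perp\|^2-(a-w_\parallel)^2\big)+\Big(4+\frac{\dot m}m+2\kappa_u\Big)\frac{\Delta^2}m .
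$$

The right side lies between $\varphi\|w_\perp\|^2/2+\Delta^2/m\ge0$ and $CP$. The cutoff term $(m-P)\dot\chi_u$ lies in $[0,CV]$. This proves (11).

For (12), the derivative of the cutoff has the right sign, so it suffices to bound $\dot m=-2V+2\langle e,h\rangle$ on the support of $\bar\ell_u$. In the cone of $u$,

$$
\dot m\le-2V+2\kappa_um+C\|e\|\sqrt{mV}\le(2\kappa_u+C_0\|e\|^2)m.
$$

On the rest of the support $V\ge cm$, so $\dot m\le2\kappa_um$ for small $\|e\|$.

In the inner cone of $u$ we have $h-\ell_uh(u)=a\tilde h+O(P)$. Outside the inner cones $m\le CV$. Together these prove (13).

**Part (c).** Let $\delta<z_0/4$. Choose a smooth nondecreasing $\psi\le2\delta$ with $\psi(z)=z$ for $z\le\delta$ and $\psi$ constant for $z\ge2\delta$. Set $P_\delta=m\psi(z)$ in the cones and $P_\delta=m\psi(2\delta)$ outside them.

Where $z\le\delta$, (14) follows from (15) and $h-\ell_uh(u)=a\tilde h+O(P)$. Everywhere else $V\ge c\delta m$. There, for $\|e\|\le c_\delta$, we have $\dot m\le0$, and also $\dot z\le0$ inside the cones. Hence $\dot P_\delta\le0$, while the right side of (14) is nonnegative for large $C_\delta$. ∎

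### C.2 Births

From now on, $\mu=\varepsilon^{3/\alpha}$.

**Lemma C.2.** *If $\ell$ is a substantial test function, then for small $\sigma$ and all $x\ge\mu$,*

$$
\int\frac{\ell}{x+\ell}\,d\nu\ge c_\ell\Big(\frac{\varepsilon}{x+r^2}+\varepsilon^{-1/2}\,\frac\mu x\Big).\tag{16}
$$

*Proof.* By isotropy and (7), the integral is at least $c_\ell\,\sigma^\alpha\tau^{2-\alpha}/(x+\tau^2)$ for $\sqrt\mu\le\tau\le r/2$. Use the two endpoints, together with $\sigma^\alpha\ge\varepsilon$. ∎

### C.3 Dissipation, uniformly in the width

A *window* is a block of $\lceil1/\eta\rceil$ consecutive iterations. On a window starting at $t'$, write

$$
\theta^i_t=\theta^i_{t'}+\eta\sum_{t'\le l<t}b_{G(\Theta_l)}(\theta^i_l)+\Xi^i_t,\qquad\mathcal N=\sum_i\max_t\|\Xi^i_t\|^2 .
$$

The term $\Xi^i$ collects the injected noise and the minibatch error. Since $\|b_G(\theta)\|\le C\|\theta\|$, Gronwall's lemma gives, for $l\le t$ in the window,

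$$
\|\theta^i_t\|\le C\big(\|\theta^i_l\|+\max\|\Xi^i\|\big).\tag{17}
$$

**Lemma C.3.** *There is a finite set $\mathcal C\subset\mathbb R^N\times\mathbb R$ containing $(F^*,J^*)$ with the following properties.*

*(a) Every other $(F^\circ,J^\circ)\in\mathcal C$ has $J^\circ>J^*$, and $G^\circ=-\nabla R(F^\circ)$ satisfies the hypothesis of Lemma C.1(a).*

*(b) For all $K,\delta>0$ there is $\beta>0$, independent of $n$, for which the following holds. Suppose that $\eta\le\beta$, $\mathcal N\le\beta$, and $J\le K$ at the start of a window. Then either $J$ decreases by at least $\beta$ over the window, or $(F,J)$ stays within $\delta$ of a single point of $\mathcal C$ throughout it.*

The link between stationary points and finitely many convex programs is due to Wang et al. (2022). Part (b) adapts the differential inclusion method (Benaïm et al., 2005; Bolte and Pauwels, 2021) to unbounded width.

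*Proof.* **Part (a).** Call $\varsigma\in[0,1]^N$ admissible at $\theta$ if $\varsigma_j=\mathbf 1\{\langle w,x_j\rangle>0\}$ whenever $\langle w,x_j\rangle\ne0$. Let $b_G(\theta;\varsigma)$ be (4) with $\varsigma$ in place of the indicators.

For a finite measure $\Pi$ on the unit sphere, set $F=\int h\,d\Pi$ and $M=\int m\,d\Pi$, and define $G$ and $J$ accordingly. Call $\Pi$ stationary if $\Pi$-almost every $\theta$ satisfies $b_G(\theta;\varsigma)=0$ for some admissible $\varsigma$. Let $\mathcal C$ consist of $(F^*,J^*)$ and the pairs $(F,J)$ of all stationary measures.

The type $\iota$ of a neuron is the list of signs, in $\{-,0,+\}$, of $a$ and of the $\langle w,x_j\rangle$. Let $E_\iota$ be the orthogonal complement of the $x_j$ with sign $0$. Define $H_\iota:E_\iota\to\mathbb R^N$ by $(H_\iota v)_j=\operatorname{sign}(a)\langle v,x_j\rangle$ if $j$ has sign $+$, and $(H_\iota v)_j=0$ otherwise.

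The equation $b_G(\theta;\varsigma)=0$ gives $a^2=\|w\|^2=\langle G,h(\theta)\rangle$. Projecting its second component on $E_\iota$ gives $w/\|w\|=H_\iota^\top G$. So all stationary neurons of one type are parallel.

Let $I$ be the set of types charged by $\Pi$, and put $v_\iota=\int_{\text{type }\iota}|a|w\,d\Pi$. Then

$$
F=\sum_{\iota\in I}H_\iota v_\iota,\qquad M=\sum_{\iota\in I}\|v_\iota\|,\qquad v_\iota/\|v_\iota\|=H_\iota^\top G.
$$

Hence $(v_\iota)$ minimizes the convex function $R(\sum_IH_\iota v_\iota)+\sum_I\|v_\iota\|$. The set $I$ therefore determines $J$, and by strict convexity it determines $F$. So $\mathcal C$ is finite.

Each such pair is realized by a finite network, so $J\ge J^*$, with equality only if $F=F^*$. Suppose that $\langle G,h\rangle\le m$ everywhere. Since $M=\langle G,F\rangle$, every network with output $F'$ and mass $M'$ has objective at least

$$
R(F)-\langle G,F'-F\rangle+M'\ge R(F)+M=J.
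$$

Then $J=J^*$, which proves (a).

**Part (b).** Suppose that the claim fails along a sequence of windows with $\beta\to0$. Discard the neurons with $\max\|\Xi^i\|^2\ge\sqrt\beta\,\|\theta^i_{t'}\|^2$. By (17), their total mass is $O(\sqrt\beta)$ throughout the window.

For each remaining neuron, let $\zeta^i$ be the linear interpolation of $(\theta^i_t-\Xi^i_t)/\|\theta^i_{t'}\|$, parametrized by $\tau\in[0,1]$. These paths start on the unit sphere and are uniformly Lipschitz. At the grid points they are within $\beta^{1/4}$ of $\theta^i_t/\|\theta^i_{t'}\|$.

The measures $\sum_i\|\theta^i_{t'}\|^2\delta_{\zeta^i}$ have mass at most $2K$ and live on a compact set of paths. Along a subsequence they converge weakly to a measure $\Pi$. By homogeneity, $F$ and $M$ converge uniformly to $\int h(\zeta_\tau)\,d\Pi$ and $\int m(\zeta_\tau)\,d\Pi$. So $G$ and $J$ converge uniformly too, to limits $G_\tau$ and $J_\tau$.

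Each $\zeta=(a,w)$ in the support of $\Pi$ is a uniform limit of paths $\zeta^i$. Taking weak-* limits of their indicators shows that $\zeta'_\tau=b_{G_\tau}(\zeta_\tau;\varsigma_\tau)$ for almost every $\tau$, with $\varsigma_\tau$ admissible. Also $\langle w',x_j\rangle=0$ almost everywhere on $\{\langle w,x_j\rangle=0\}$, so $(\langle w,x_j\rangle_+)'=\varsigma_j\langle w',x_j\rangle$ almost everywhere. It follows that $m(\zeta)'-\langle G_\tau,h(\zeta)'\rangle=-\|\zeta'\|^2$. By Fubini's theorem,

$$
J_1-J_0=-\int\!\!\int_0^1\|\zeta'_\tau\|^2\,d\tau\,d\Pi .
$$

The first alternative fails along the sequence, so $J_1\ge J_0$. Thus $\Pi$-almost every path is constant, and $(F,J)$ converges uniformly to the pair of a stationary measure. The second alternative then holds eventually, a contradiction. ∎

**Lemma C.4.** *For small $\eta$,*

$$
\mathbb E[M(\Theta_{t+1})\mid\Theta_t]\le(1-\eta)M(\Theta_t)+C\eta.\tag{18}
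$$

*In particular, $\mathbb EM(\Theta_t)\le C$ after time $\log(1+M(\Theta_0))$. Given $\beta>0$ and an integer $p\ge1$, if $r$ is small enough, then for small $\sigma$ every window after that time satisfies $\mathbb P(\mathcal N>\beta)\le C_{p,\beta}\,\varepsilon^p$.*

*Proof.* Convexity gives $\langle G,F\rangle\le R(0)-R(F)\le R(0)$, so $\dot M\le-2M+2R(0)$. Expanding the square in (5) adds at most $C\eta^2M+C\eta\varepsilon$ in expectation. This proves (18).

Split $\Xi^i$ into three parts: the minibatch error, the draws of norm above $\varepsilon^{1/4}$, and the remaining draws. It suffices to bound the analogue of $\mathcal N$ for each part by $\beta/9$.

For the minibatch error, Doob's inequality bounds the expectation by $C\eta$, which is at most $\varepsilon^p$ for small $\sigma$.

The expected number of large draws in the window is at most $C\varepsilon^{1/2}$. There are fewer than $2p$ of them except with probability $C_p\varepsilon^p$, and then they contribute at most $(2pr)^2\le\beta/9$.

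The remaining draws are independent and symmetric. Let $S_i$ be the maximum squared norm of their partial sums for neuron $i$. The Doob and Rosenthal inequalities give $\mathbb ES_i\le C\varepsilon/n$ and $\mathbb ES_i^{2p}\le C_p\varepsilon^p/n$. Applying Rosenthal's inequality to the independent nonnegative $S_i$ gives $\mathbb E(\sum_iS_i)^{2p}\le C_p\varepsilon^p$. Markov's inequality finishes the proof. ∎

## D Proofs

Let $J_{\max}$ be the largest value of $J$ in $\mathcal C$, and take $M_1=J_{\max}+3$. Whenever Theorem 4.1 is applied, the functional is first multiplied by a smooth cutoff of $M$, equal to $1$ for $M\le M_1-1$ and to $0$ for $M\ge M_1$. This changes neither $\Phi$ nor $\mathcal A\Phi$ on $\{J\le J_{\max}+1\}$.

Our functionals are smooth functions of two kinds of sums. The first is $\sum_i\ell(\theta^i)$, with $\ell$ a test function. The second is $\sum_i\Psi(\ell(\theta^i)Z)$, where $\Psi(0)=0$ and $Z$ is a smooth function of sums of the first kind. Test functions satisfy $\|\nabla\ell(\theta)\|\le C\|\theta\|$ and $\|\nabla^2\ell\|\le C$. By the chain rule, the cut-off functionals are $L$-regular, with $L$ polynomial in the $C^2$ norms of the outer functions and independent of $n$.

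### D.1 Proof of Theorem 4.1

By (9) and the cutoff, the full Hessian of $\Phi$ has norm at most $CL$. The birth increment $I(\Theta,\xi)=\Phi(\Theta\cup\xi)-\Phi(\Theta)$ satisfies

$$
|I(\Theta,\xi)|\le L\|\xi\|^2,\qquad|I(\Theta,\xi)-I(\Theta',\xi)|\le CL\|\xi\|^2\|\Theta-\Theta'\|_F .
$$

Condition on $\Theta_t=\Theta$, and perform the gradient step first. The drift is affine in $\hat G_t$, so by Taylor's formula the expected change of $\Phi$ is $\eta\dot\Phi+O(L\eta^2M)$.

Now add the noise one neuron at a time. Let $\Theta^{[i]}$ be the state just before $\xi=\xi^i_t$ is added, and let $\theta$ be its $i$-th neuron. We claim that the change of $\Phi$ at this step is

$$
\langle\nabla_i\Phi(\Theta^{[i]}),\xi\rangle+I(\Theta^{[i]},\xi)+O\big(L\|\xi\|\min(\|\xi\|,\|\theta\|)\big).
$$

If $\|\xi\|\le\|\theta\|$, this follows from Taylor's formula and the bound on $I$. If $\|\xi\|>\|\theta\|$, join the pair of neurons $(\theta+\xi,0)$ to the pair $(\xi,\theta)$ by a segment. By (9), $\Phi$ changes by $O(L\|\xi\|\|\theta\|)$ along it, and the linear term has the same order. Symmetry of $\Phi$ gives the claim.

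The linear term has mean zero. The remainder is at most $CL\|\xi\|^{1+\alpha/2}\|\theta\|^{1-\alpha/2}$, and $\int\|\xi\|^{1+\alpha/2}d\nu\le C$ by (7). By Jensen's inequality, the expected remainders sum to at most $CL\eta(M/n)^{(2-\alpha)/4}$.

Finally, $\mathbb E\|\Theta^{[i]}-\Theta\|_F\le C\sqrt\eta\,(1+M)$, and $\xi^i_t$ is independent of $\Theta^{[i]}$. Therefore

$$
\sum_i\mathbb EI(\Theta^{[i]},\xi^i_t)=\eta\int I(\Theta,\xi)\,\nu(d\xi)+O\big(L\eta^{3/2}(1+M)\big).
$$

Adding the three contributions proves the theorem. ∎

### D.2 Proof of Theorem 4.2

**Escape from suboptimal states.** Choose $\delta_1\le1$ smaller than a third of the distance between any two points of $\mathcal C$, and between any two distinct values of $J$ in $\mathcal C$. Take it also so small that Lemma C.1(a) applies whenever $(F,J)$ is within $\delta_1$ of a suboptimal point of $\mathcal C$.

On such a neighborhood, put $M^\circ=\sum_i\ell^\circ(\theta^i)$ and $\Phi=\log(M^\circ+\mu)$. By (16) and $\log(1+x)\ge x/(1+x)$, for small $\sigma$,

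$$
\mathcal A\Phi\ge\frac{cM^\circ+\mu}{M^\circ+\mu}\ge c .
$$

We have $|\Phi|\le C\log(1/\varepsilon)$, and $\Phi$ is $C\mu^{-2}$-regular. Theorem 4.1 and optional stopping bound the expected exit time by $C\log(1/\varepsilon)$, from any state in the neighborhood. By the Markov property, a stay of duration $S=C_p\log^2(1/\varepsilon)$ has probability at most $\varepsilon^{p+1}$.

**A good event.** By (18), there is a constant $M_0$ above which the expected mass contracts by the factor $1-\eta/2$ per iteration. By (17), there is a constant $K\ge J_{\max}+1$ such that a window with $\mathcal N\le1$ that visits $\{M\le M_0\}$ ends with $J\le K$.

Let $\beta_1\le1$ be given by Lemma C.3(b) for $(K,\delta_1)$. Set $\delta_2=\min(\delta_1,\beta_1/3,\rho)$, and let $\beta_2\le\beta_1$ be given for $(K,\delta_2)$. Choose $r_1$ by Lemma C.4 with $\beta_2$ and $p+1$.

Consider the $\lfloor\frac14\log^3(1/\varepsilon)\rfloor$ consecutive windows ending at iteration $t$. For small $\sigma$, a union bound shows that all of the following hold with probability at least $1-\varepsilon^p$:

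- Every window has $\mathcal N\le\beta_2$.
- The set $\{M\le M_0\}$ is visited within the first $C_p\log(1/\varepsilon)$ windows.
- No window begins a stay of duration $S$ within $\delta_1$ of a suboptimal point of $\mathcal C$.

**Descent.** Work on this event, starting from the first window endpoint with $J\le K$. Call the intervals of radius $\delta_2$ around the values of $J$ in $\mathcal C$ *bands*.

Each window either lowers $J$ by $\beta_2$ or starts and ends in the same band. At window endpoints, therefore, $J$ stays at most $K$, leaves bands only downward, and never returns to a band it has left. At most $K/\beta_2+1$ windows start outside the bands.

Consider a window that starts in a suboptimal band. Either it stays within $\delta_1$ of a suboptimal point of $\mathcal C$, or it lowers $J$ by $\beta_1>2\delta_2$ and leaves the band. Consecutive windows of the first kind share an endpoint, so they stay near the same point. Each suboptimal band therefore accounts for at most $S+2$ windows.

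The lowest band is thus reached after $O(\log^2(1/\varepsilon))$ windows. It cannot be left, because $J\ge J^*$. Hence $J(\Theta_t)\le J^*+\delta_2\le J^*+\rho$. ∎

### D.3 Proof of Theorem 4.3

We choose constants in the order $A,B,\delta,\rho,r_2$. Constants without subscripts depend on none of them. Put

$$
e=G(\Theta)-g,\qquad\mathcal E=\|e\|^2+D,\qquad M_u=\sum_i\ell_u(\theta^i),\qquad\bar M_u=M_u+\mu,\qquad\underline M=\min_u\bar M_u .
$$

On $\mathcal G$ we have $M\le J^*+1$, so $F$ lies in a fixed ball on which $R$ is smooth and strongly convex. Together with (6), this gives

$$
\|e\|\asymp\|F-F^*\|,\qquad\langle e,F-F^*\rangle\le-c\|e\|^2,\qquad\mathcal E\asymp J-J^*\le\rho.\tag{19}
$$

Take $\rho$ so small that Lemma C.1(b) applies and $2|\kappa_u|\le1$. By (11),

$$
(\log\bar M_u)^{\boldsymbol\cdot}\ge2\kappa_u-\mu/\bar M_u.\tag{20}
$$

Comparing (12) with (20), the share $\bar\ell_u(\theta)/\bar M_u$ of a neuron can grow at rate $C_0\|e\|^2$ under the flow, while births reduce it at rate $c\varepsilon$. Step 1 controls $\|e\|^2$ at order $\varepsilon$, and Step 2 improves this to an arbitrarily small multiple of $\varepsilon$.

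**Step 1: a barrier.** We use the relative entropy potential familiar from mirror descent (cf. Chizat, 2022):

$$
\mathcal L_1=M-\sum_um_u^*\log\frac{\bar M_u}{J^*+3},\qquad Y=e^{B\mathcal L_1},\qquad\text{where }B\min_um_u^*\ge1 .
$$

On $\mathcal G$ we have $Y\ge\max(1,1/\underline M)$. Since $\dot M=-2D+2\langle e,F\rangle$ and $\sum_um_u^*\kappa_u=\langle e,F^*\rangle$, (19) and (20) give

$$
\dot{\mathcal L}_1\le-c\,\mathcal E+C\mu/\underline M.
$$

For every $u$, a birth satisfies

$$
\frac{Y(\Theta\cup\xi)}{Y(\Theta)}\le1+C_Bm(\xi)-\frac{\ell_u(\xi)}{\bar M_u+\ell_u(\xi)} .
$$

Apply (16) to the $u$ that attains $\underline M$. For small $\sigma$, its second term absorbs $C_B\mu/\underline M$, so

$$
\mathcal AY\le\Big(-cB\mathcal E+C_B\varepsilon-\frac{c\varepsilon}{\underline M+r^2}\Big)Y .
$$

Take $r$ small depending on $B$. Then either the last two terms in the parentheses sum to at most $-\varepsilon$, or $\underline M\ge c_B$ and hence $Y\le C_B$. Therefore

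$$
\mathcal AY\le-(cB\mathcal E+\varepsilon)Y+C_B\varepsilon.\tag{21}
$$

The functional $Y/\bar M_u$ has the same form, with one exponent increased by one. The same argument and (20) give

$$
\mathcal A(Y/\bar M_u)\le-(2\kappa_u+cB\mathcal E+\varepsilon)\,Y/\bar M_u+C_B\varepsilon.\tag{22}
$$

We take $r_2$ small enough that (21) also holds with $2B$ in place of $B$, that is, for $Y^2$.

**Step 2: a potential that births barely increase.** Let $\mathbf M=(M_u)_u$, and let $H$ be the matrix with columns $h(u)$. Put

$$
v=H\mathbf M-F^*,\qquad\Sigma=H\operatorname{diag}(\mathbf M)H^\top .
$$

The vector $v$ lies in the range of $H$, on which $\Sigma$ is invertible when $\mathbf M>0$. By (13), the Cauchy–Schwarz inequality and (19), $\|v\|\le C\sqrt{\mathcal E}$.

If $\Theta\in\mathcal G$ and $Y\le1/\delta$, then $\mathbf M\in[\delta/2,J^*+1]^U$ for small $\sigma$. Let $\vartheta$ be a smooth $[0,1]$-valued function that equals $1$ on this box and has compact support in $(0,\infty)^U$. Then $1-\vartheta(\mathbf M)\le\delta Y$ on $\mathcal G$. Define

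$$
Q(\mathbf M)=\tfrac12\vartheta(\mathbf M)\langle v,\Sigma^{-1}v\rangle,\qquad\mathcal L_2=\sum_iP_\delta(\theta^i)+Q(\mathbf M)\ \ge0.
$$

We have $\nabla Q=\vartheta H^\top\Sigma^{-1}v+O_\delta(\|v\|^2)$. By (11), $\dot{\mathbf M}=2\operatorname{diag}(\mathbf M)H^\top e+O(D)$. Hence $\dot Q=2\vartheta\langle e,v\rangle+O_\delta(\mathcal E^{3/2})$. Summing (14) over the neurons and adding, we get

$$
\dot{\mathcal L}_2\le2\langle e,F-F^*\rangle-2(1-\vartheta)\langle e,v\rangle+C_\delta\mathcal E^{3/2}.
$$

For $\rho$ small depending on $\delta$, this yields

$$
\dot{\mathcal L}_2\le-c\|e\|^2+C\delta Y\mathcal E,\qquad\text{and also}\qquad\mathcal L_2\le C\delta.\tag{23}
$$

For $\rho$ and $r$ small depending on $\delta$, a birth satisfies

$$
\mathcal L_2(\Theta\cup\xi)-\mathcal L_2(\Theta)\le\big(2\delta+C_\delta(\|v\|+r^2)\big)m(\xi)\le3\delta\,m(\xi).\tag{24}
$$

**Step 3: combination.** Set

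$$
Z_u'=\frac{1+A\mathcal L_2}{\bar M_u},\qquad Z_u=Z_u'+\frac{\delta Y}{\bar M_u}.
$$

Choose $A$ with $cA\ge2C_0$, where $c$ is the constant in (23). We will take $\delta$ so small that $A\mathcal L_2\le1$ on $\mathcal G$.

By (16) and $\bar M_u+r^2\le C$, we have $\int\ell_u/(\bar M_u+\ell_u)\,d\nu\ge\mu/\bar M_u+c\varepsilon$ for small $\sigma$. Combining this with (20), (23) and (24),

$$
\mathcal AZ'_u\le-\big(2\kappa_u+C_0\|e\|^2+(c-CA\delta)\varepsilon\big)Z'_u+CA\,\mathcal E\,\frac{\delta Y}{\bar M_u}.
$$

Add $\delta$ times (22). Choose $B$ so large that $cB\ge CA+C_0$, which absorbs the last term above. Since $Z'_u\ge1/(J^*+3)$, a small enough $\delta$ absorbs both $CA\delta\varepsilon Z'_u$ and $C_B\delta\varepsilon$. We obtain

$$
\mathcal AZ_u\le-\big(2\kappa_u+C_0\|e\|^2+c_1\varepsilon\big)Z_u .
$$

Together with (12), this is (10). Decreasing $c_1$ if necessary gives $Z_u\ge c_1$. For later use, note that on $\mathcal G$ we have $Z_u\le3Y^2$ and $Z_u(\Theta\cup\xi)\le C_BZ_u(\Theta)$. ∎

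### D.4 Proof of Theorem 3.1

Keep the constants and functionals of Section D.3. For $s\in[\varepsilon^{4/(2-\alpha)},1]$, let $\Psi(x)=sx/(s+x)$. This function is increasing and concave, and $\frac12\min(x,s)\le\Psi(x)\le\min(x,s)$. For $u\in U$ and $\lambda\in(0,1]$, define

$$
W_\lambda=\sum_i\Psi\big(\lambda\bar\ell_u(\theta^i)Z_u\big),\qquad\underline W=\sum_i\Psi\big(\ell_u(\theta^i)/\bar M_u\big).
$$

We apply Theorem 4.1 to $Y$, $Y^2$, $W_\lambda$ and $\log(\underline W+s)$. The only singular factors in their derivatives are powers of $1/\mu$ and $1/s$. So for small $\sigma$ they are all $\varepsilon^{-q}$-regular, for an integer $q$ that does not depend on $r$. Apply Theorem 4.2 with $p=q+5$, and set $r_0=\min(r_1,r_2,1)$.

From here on, constants may depend on $r$ and $\gamma$, so $\varepsilon\asymp\sigma^\alpha$. A regular functional satisfies $|\mathcal A\Phi|\le CL$ everywhere. After the burn-in of Theorem 4.2, each of our functionals therefore satisfies

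$$
\mathbb E\Phi(\Theta_{t+1})-\mathbb E\Phi(\Theta_t)=\eta\,\mathbb E[\mathcal A\Phi(\Theta_t);\mathcal G]+O(\eta\varepsilon^4),\qquad\mathbb E[|\Phi(\Theta_t)|;\mathcal G^c]\le\varepsilon^4.\tag{25}
$$

**Step 1: the loss.** Insert (21) into (25), for $Y$ and for $Y^2$. After a further time $C\varepsilon^{-1}\log(1/\varepsilon)$, both have expectation at most $C$. Summing the inequality for $Y$ over $t_0\le t<2t_0$ then gives, at the uniformly chosen iteration,

$$
\mathbb E[(\mathcal E+\varepsilon)Y;\mathcal G]\le C\varepsilon+\frac C{\eta t_0}\le C\varepsilon.\tag{26}
$$

Part 1 follows from (19), $Y\ge1$ and Markov's inequality.

**Step 2: the upper bound.** A birth changes $W_\lambda$ in two ways. It changes $Z_u$ in the existing terms, which we bound using the concavity of $\Psi$, and it adds one new term. By (10), on $\mathcal G$,

$$
\mathcal AW_\lambda\le-c_1\varepsilon\,\lambda\partial_\lambda W_\lambda+\int\min\big(s,\,C\lambda Z_u\|\xi\|^2\big)\,\nu(d\xi).
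$$

By (7), the integral is at most $C\varepsilon s^{1-\alpha/2}(\lambda Z_u)^{\alpha/2}\le C\varepsilon s^{1-\alpha/2}\lambda^{\alpha/2}Y^2$.

Fix $t\ge t_0$, and put $\lambda_l=e^{-c_1\varepsilon\eta(t-l)}$ for $l\le t$. Since $|\lambda\partial_\lambda W_\lambda|$ and $|(\lambda\partial_\lambda)^2W_\lambda|$ are at most $W_\lambda$,

$$
W_{\lambda_{l+1}}-W_{\lambda_l}=c_1\varepsilon\eta\,\lambda\partial_\lambda W_\lambda\big|_{\lambda=\lambda_{l+1}}+O(\eta^2\varepsilon^{-q}).
$$

The first term cancels the negative drift, so (25) gives

$$
\mathbb EW_{\lambda_{l+1}}(\Theta_{l+1})-\mathbb EW_{\lambda_l}(\Theta_l)\le C\eta\varepsilon\,s^{1-\alpha/2}\lambda_{l+1}^{\alpha/2}+C\eta\varepsilon^4 .
$$

Sum from the last $l$ with $\lambda_l\le\varepsilon^{q+2}$. This spans a time $O(\varepsilon^{-1}\log(1/\varepsilon))$, and it begins after the burn-in of Step 1 if the constant in the theorem is large. The initial term is at most $\lambda_l\sup(MZ_u)\le\varepsilon^2$, where the supremum is over $M\le M_1$ and we take $q$ large enough that it is at most $\varepsilon^{-q}$. Since $\sum_l\eta\varepsilon\lambda_l^{\alpha/2}\le C$ and $\varepsilon^2\le s^{1-\alpha/2}$, we conclude that $\mathbb EW_1(\Theta_t)\le Cs^{1-\alpha/2}$.

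Now sum over $u$, using $\max_u\bar\ell_u=m$ and $Z_u\ge c_1$. For $X_s=\sum_i\min(m(\theta^i_t),s)$, this gives

$$
\mathbb E[X_s;\mathcal G]\le Cs^{1-\alpha/2}.
$$

If $X_s\le ks$, then at most $k$ neurons have mass at least $s$, so $T_k\le X_s\le ks$.

Let $k_\sigma=\lceil\varepsilon^{-\alpha/(2-\alpha)}\rceil$. For $k\le k_\sigma$, take $s=C_2k^{-2/\alpha}$ with $C_2$ large. If $s\le1$, then $s$ is in the permitted range, and Markov's inequality gives

$$
\mathbb P(X_s>ks,\ \mathcal G)\le CC_2^{-\alpha/2}\le\gamma/4 .
$$

If $s>1$, then $k$ is bounded, and $T_k\le J^*+1\le Ck^{1-2/\alpha}$ on $\mathcal G$. For $k>k_\sigma$, use $T_k\le T_{k_\sigma}\le C\varepsilon$. With (2), this proves the upper bound in part 2 at every fixed $t\ge t_0$.

**Step 3: the pruned loss.** Pruning can only decrease $D$, and it changes $F$ by at most $CT_k$. By (6) and (19), on $\mathcal G$,

$$
J(\Theta^{(k)})-J^*\le C(\mathcal E+T_k^2).
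$$

Part 3 follows from Steps 1 and 2.

**Step 4: the lower bound.** Fix one $u\in U$, let $s\le r^2/4$, and put $\Phi=\log(\underline W+s)$. By (11), on $\mathcal G$,

$$
(\ell_u/\bar M_u)^{\boldsymbol\cdot}\ge-C\,\frac{\mu+D}{\bar M_u}\cdot\frac{\ell_u}{\bar M_u}.
$$

Since $x\Psi'(x)\le\Psi(x)$, it follows that $\dot\Phi\ge-C(\varepsilon+\mathcal E)Y$.

Concavity gives $\Psi(\tau x)\ge\tau\Psi(x)$ for $\tau\in[0,1]$. Taking $\tau=\bar M_u/(\bar M_u+\ell_u(\xi))$, we get

$$
\underline W(\Theta\cup\xi)+s\ge\tau\big(\underline W+s+\Psi(\ell_u(\xi)/\bar M_u)\big).
$$

Since $\Psi\le s$, and $\log(1+x)\ge x/2$ on $[0,1]$,

$$
\Phi(\Theta\cup\xi)-\Phi(\Theta)\ge-\frac{\ell_u(\xi)}{\bar M_u}+\frac{\Psi(\ell_u(\xi)/\bar M_u)}{2(\underline W+s)} .
$$

Integrate, using (7) at the threshold $\sqrt s$ and the fact that $\ell_u$ is substantial. This gives

$$
\mathcal A\Phi\ge-C(\varepsilon+\mathcal E)Y+c\,\varepsilon\,\frac{s^{1-\alpha/2}}{\underline W+s}.
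$$

Sum (25) over $t_0\le t<2t_0$. Since $|\Phi|\le C\log(1/\varepsilon)$, (26) gives, at the uniformly chosen iteration,

$$
\mathbb E\Big[\frac{s^{1-\alpha/2}}{\underline W+s};\ \mathcal G\Big]\le C .
$$

By this bound and (26), there are constants independent of $s$ such that, with probability at least $1-\gamma/4$,

$$
\underline W+s\ge c\,s^{1-\alpha/2},\qquad\bar M_u\ge c,\qquad D\le C\varepsilon .
$$

On the other hand, $\ell_u\le m$ implies $\underline W\le ks+T_k/\bar M_u$. For $k\le k_\sigma$, take $s=c_2k^{-2/\alpha}$, with $c_2\le r^2/4$ so small that $cs^{-\alpha/2}\ge3k$. This $s$ is in the permitted range for small $\sigma$, and we obtain $T_k\ge\bar M_uks\ge ck^{1-2/\alpha}$.

Finally, $\langle g,h\rangle=m-V$, so

$$
C\|f_\Theta-f_{\Theta^{(k)}}\|_\infty\ge\big\langle g,F(\Theta)-F(\Theta^{(k)})\big\rangle\ge T_k-D\ge ck^{1-2/\alpha}-C\varepsilon .
$$

For $k>k_\sigma$, the claimed lower bound is nonpositive once $C$ is large. A union bound over Steps 1, 2 and 4 and the event $\mathcal G^c$ completes the proof. ∎

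### D.5 Proof of Corollary 3.2

By (1), a given block of $2t_0$ iterations contains no draw above $r$ with probability at least $\sigma^{C_3}$, for some constant $C_3$. Disjoint blocks are independent. So for a suitable $C'$, we have $\eta t_*\le\sigma^{-C'}$ with probability tending to one as $\sigma\to0$.

For a suitable $C_4$, with probability tending to one, no draw before time $\sigma^{-C'}$ has norm above $\sigma^{-C_4}$. Replace such draws by zero. The modified chain satisfies (18) with $C\sigma^{-2C_4}$ in place of $C$. Hence

$$
M(\Theta_l)+C\sigma^{-2C_4}\big(\sigma^{-C'}-\eta l\big)
$$

is a nonnegative supermartingale up to that time. Its maximal inequality bounds $\|\Theta_{t_*}\|_F$ by a power of $1/\sigma$, with probability tending to one. On that event, $t_0$ satisfies the hypothesis of Theorem 3.1 for the initialization $\Theta_{t_*}$.

The event $\{t_*=j\}$ is the intersection of two events. The first is determined before iteration $j$: either $j=0$, or iteration $j-1$ has a draw above $r$ and no qualifying block has yet been completed. The second says that no draw in the next $2t_0$ iterations exceeds $r$. Conditionally on $\{t_*=j\}$ and on the past, the draws in this block are therefore independent, with the truncated law used in (5). Theorem 3.1 applies to the block and gives the claim. ∎
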